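# Envelope gains without an envelope model: optimal equivariant estimation in multivariate linear regression

Claude

*Autonomous unpublished manuscript*

## Summary

Envelope methods use the error covariance matrix to improve the estimation of regression coefficients. Su et al. (2016) left open how they behave when the envelope structure is absent. In this paper we determine how much can be gained by any estimator that is equivariant under rotations of the responses, whether or not an envelope exists. One explicit estimator, with no tuning parameter, is shown to match the best equivariant estimator designed with knowledge of the true parameters. Its excess risk is bounded in finite samples, for all coefficients, all covariance matrices and any number of responses. When the covariance eigenvalues are bounded away from zero and infinity, the excess is negligible relative to the least squares risk as soon as the number of responses grows faster than the square root of the sample size. No estimator has this property below that threshold. When the number of responses is proportional to the sample size and the coefficients are of constant size, the envelope estimator is worse than the proposed one by a constant factor, even if its model is correct and its dimension is known.

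*Some key words:* Blockwise shrinkage; Envelope model; Equivariance; Model misspecification; Oracle inequality; Sample eigenvector.

## 1. Introduction

### 1·1. Background

We observe

$$Y_i=\alpha+\beta X_i+\varepsilon_i\qquad(i=1,\ldots,n),\tag{1}$$

where $Y_i\in\mathbb R^r$, $X_i\in\mathbb R^p$, and the errors are independent $N(0,\Sigma)$ vectors. Nothing is known about $\alpha$, $\beta$ or the positive-definite matrix $\Sigma$. We condition on the predictors and assume that $S=\sum_i(X_i-\bar X)(X_i-\bar X)^{\rm T}$ is nonsingular. The number $p$ is fixed, $n\ge p+3$, and $r$ is arbitrary.

The envelope model of Cook et al. (2010) places the columns of $\beta$ in a small reducing subspace of $\Sigma$, so that the residuals become informative about $\beta$. Su et al. (2016) combined it with response selection and allowed $r$ to grow. They ended by reporting that envelope estimation can beat least squares in simulations where the structure fails, and described its properties in that case as open. Their gene expression example shows why large $r$ matters here: it has $n=177$, and 371 of the 396 responses remain active after selection.

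Later proposals average over envelope dimensions (Eck & Cook, 2017), add a penalty (Kwon & Zou, 2023), select principal components (Zhang et al., 2023) or use Bayesian computation (Kim et al., 2026). None of these papers identifies the smallest risk that can be reached at a general $(\beta,\Sigma)$.

The closest precedent for such a result has $p=1$ and $\Sigma=I_r$. There the James–Stein estimator asymptotically matches the best rotation-equivariant estimator (Stein, 1956; Beran, 1996). For unknown $\Sigma$ and large $r$, there are estimators that dominate least squares (Chételat & Wells, 2012) and estimators with optimal scalar shrinkage weights (Bodnar et al., 2019). Those results do not address the relation between $\beta$ and the eigenvectors of $\Sigma$, which is the source of envelope gains. Ledoit & Péché (2011) found the best equivariant estimator of $\Sigma$ itself. In their problem equivariance forces the estimator to be diagonal in the sample eigenbasis, and the best diagonal is explicit. For $\beta$, arbitrary nonlinear functions of the least squares estimator must be considered.

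In this paper we solve the problem for $\beta$ when no small group of principal components dominates $\Sigma$. Theorem 1 compares a shrinkage estimator with every equivariant estimator at every parameter value, and Theorem 2 expresses the optimal risk in terms of bias and variance. Theorem 3 shows that envelope estimators fall short of this risk. Theorem 4 shows that the condition on the principal components cannot be dropped. To our knowledge these results are new.

The spectral and Frobenius norms are written $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_r$, with $\lambda_i=0$ for $i>r$. Unless stated otherwise, $C$ denotes a constant that depends only on $p$ and may change between occurrences. All estimators depend on the responses through $Y_i-\bar Y$ $(i=1,\ldots,n)$.

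### 1·2. Envelopes

The envelope is the smallest reducing subspace of $\Sigma$ containing the columns of $\beta$. Its dimension $u$ equals $r$ for almost every $(\beta,\Sigma)$, and the model then offers no reduction. Given an estimated subspace with orthogonal projection $\tilde P$, the coefficients are estimated by

$$\tilde\beta=\tilde P\hat\beta_{\rm ols},\tag{2}$$

where $\hat\beta_{\rm ols}$ is the least squares estimator. We call (2) a projection estimator, however $\tilde P$ is computed.

An estimator is equivariant if replacing every $Y_i$ by $OY_i$, with $O$ orthogonal, replaces $\tilde\beta$ by $O\tilde\beta$. The likelihood-based envelope estimator is equivariant whenever it is well defined. This remains so if $u$ is chosen by an information criterion, likelihood ratio tests or crossvalidation. The sparse envelope estimator is a projection estimator but is not equivariant.

## 2. Optimal equivariant estimation

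### 2·1. The benchmark

The risk of $\tilde\beta$ is $R(\tilde\beta)=R(\tilde\beta;\beta,\Sigma)=E\|\tilde\beta-\beta\|_{\rm F}^2$. Least squares has risk $R_{\rm ols}=\operatorname{tr}(\Sigma)\operatorname{tr}(S^{-1})$. With $dO$ the uniform distribution on the orthogonal group, define

$$\bar R(\tilde\beta)=\int R(\tilde\beta;O\beta,O\Sigma O^{\rm T})\,dO,\qquad R_*=R_*(\beta,\Sigma)=\inf_{\tilde\beta}\bar R(\tilde\beta).$$

The following is a standard consequence of invariance.

**Proposition 1.** *An equivariant estimator has $\bar R(\tilde\beta)=R(\tilde\beta)$. The number $R_*$ is the smallest risk at $(\beta,\Sigma)$ of an equivariant estimator. It is also the minimax risk, among all estimators, over the set of rotations $(O\beta,O\Sigma O^{\rm T})$.*

The estimator attaining $R_*$ changes with the parameter. It knows all eigenvalues of $\Sigma$ and the size of the component of $\beta$ in each eigenspace. In particular it knows $u$, and how far $\beta$ lies from each reducing subspace.

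### 2·2. Formulation

Let $Z=\hat\beta_{\rm ols}S^{1/2}$ and $\theta=\beta S^{1/2}$. Fix an orthonormal basis of the subspace of $\mathbb R^n$ orthogonal to the intercept and the predictors. Applying its vectors to the responses gives $n-p-1$ residual contrasts. Call one of them $z$, and let the other $m=n-p-2$ form the columns of $U\in\mathbb R^{r\times m}$. The columns of $(Z-\theta,z,U)$ are independent $N(0,\Sigma)$ vectors.

The matrix $W=UU^{\rm T}$ has $k=\min(m,r)$ nonzero eigenvalues $\ell_1>\cdots>\ell_k$, with unit eigenvectors $v_1,\ldots,v_k$. Put

$$N=\min\{n,\lceil(n+r)^{1/2}\rceil\},\qquad \rho=\frac{\lambda_1+\cdots+\lambda_N}{\operatorname{tr}(\Sigma)}.\tag{3}$$

Thus $\rho$ is the share of the error variance carried by the first $N$ principal components.

### 2·3. Algorithm

For a matrix $M$ and $b\ge0$, let $\mathcal S_b(M)$ be obtained by replacing each nonzero singular value $s$ of $M$ by $(s-b^2/s)_+$.

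**Algorithm 1.** Shrinkage along the residual principal components.

1. Divide $1,\ldots,k$ into consecutive blocks. A block starting at $i$ has $\lceil(i/N)^{1/3}\rceil$ elements, except that the last block stops at $k$.
2. For each block $B$, set $P_B=\sum_{i\in B}v_iv_i^{\rm T}$. If $r>m$, add a null block, for which $P_B$ projects onto the null space of $W$.
3. For every block, including the null block, compute $\hat\theta_B=\mathcal S_{\|P_Bz\|}(P_BZ)$.
4. Output $\hat\theta=\sum_B\hat\theta_B$ and $\hat\beta=\hat\theta S^{-1/2}$.

The estimator is equivariant, and its main cost is one singular value decomposition of $U$. Step 3 is a positive-part version of the rule of Efron & Morris (1972). Blockwise shrinkage in a known basis was studied by Cavalier & Tsybakov (2001) and Matsuda (2024), and held-out data were used to estimate variances along sample eigenvectors by Lam (2016). Our contribution is the comparison of this estimator with $R_*$.

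### 2·4. Theoretical properties of the estimator

**Theorem 1.** *For every $n\ge p+3$, $r\ge1$, $\beta$ and $\Sigma$,*

$$0\le R(\hat\beta)-R_*\le C\rho^{1/4}R_{\rm ols}.$$

Theorem 1 requires no envelope, sparsity, eigenvalue gap or bound on the condition number. The size of $\beta$ is unrestricted.

**Corollary 1.** *If $\Theta$ is any set of pairs $(\beta,\Sigma)$ that is closed under rotations, then*

$$\sup_\Theta R(\hat\beta)\le\inf_{\tilde\beta}\sup_\Theta R(\tilde\beta)+C\sup_\Theta(\rho^{1/4}R_{\rm ols}).$$

*If $\lambda_1/\lambda_r$ is bounded and $r/n^{1/2}\to\infty$, then $R(\hat\beta)-R_*=o(R_{\rm ols})$ uniformly in $\beta$.*

The sets $\Theta$ include the envelope models of every dimension, their neighbourhoods, and their submodels with prescribed eigenvalues or signal strength. The same estimator serves for all of them. The second statement holds under Assumption 1 of Su et al. (2016), with no upper limit on $r$.

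Discarding block $B$ creates a squared-bias matrix $\mathcal B_B$, and retaining it creates a variance matrix $\mathcal V_B$, where

$$\mathcal B_B=\beta^{\rm T}P_B\beta,\qquad \mathcal V_B=\operatorname{tr}(P_B\Sigma)S^{-1}.$$

**Theorem 2.** *Let $R_\circ=E\sum_B\operatorname{tr}\{\mathcal B_B(\mathcal B_B+\mathcal V_B)^{-1}\mathcal V_B\}$. Then $|R_*-R_\circ|\le C\rho^{1/8}R_{\rm ols}$.*

When $\rho$ is small, the whole of the available gain therefore comes from balancing bias against variance along the residual principal components. An exact envelope matters only through its effect on these matrices.

*Remark 1.* Suppose that $p=1$, $n^{1/2}\ll r\ll n$, and the $\lambda_i$ are distinct and lie in a fixed compact interval in $(0,\infty)$. Let the squared coordinates of $\theta$ in the eigenbasis be $g(\lambda_i)$, for a fixed positive continuous $g$. Then $u=r$. Take a bounded continuous $f$ that equals $g(t)/\{g(t)+t\}$ on the interval. The estimator $f(W/m)\hat\beta_{\rm ols}$ is equivariant, and $\|W/m-\Sigma\|\to0$ in probability. Theorem 1 gives

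$$R(\hat\beta)/R_{\rm ols}\le\sum_i\lambda_if(\lambda_i)\Big/\sum_i\lambda_i+o(1).$$

This ratio is small if the signal is weak on the components that carry most of the variance, although no component is immaterial.

We next consider estimators of the form (2).

**Theorem 3.** *Every projection estimator $\tilde\beta$ satisfies*

$$R(\hat\beta)\le\bar R(\tilde\beta)-\frac{\bar R(\tilde\beta)^2}{\|\beta\|_{\rm F}^2+R_{\rm ols}}+C\rho^{1/4}R_{\rm ols}.$$

**Corollary 2.** *Assume that $r/n$, $\|\beta\|_{\rm F}$ and the eigenvalues of $\Sigma$ and $S/n$ lie in $[A^{-1},A]$. There are $c>0$ and $n_0$, depending only on $A$ and $p$, such that for $n\ge n_0$ every projection estimator satisfies*

$$R(\hat\beta)\le(1-c)\bar R(\tilde\beta).$$

For the envelope estimator $\bar R=R$. It is thus beaten by a constant factor at every parameter value in Corollary 2, including those at which the envelope model holds with known $u$. This contrasts with its efficiency when $r$ is fixed. For the sparse envelope estimator the conclusion holds on average over rotations.

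The last theorem is a converse to Theorem 1.

**Theorem 4.** *For $0<\rho_0\le1$ there are $c>0$ and $n_0$, depending only on $\rho_0$ and $p$, with the following property. Let $n\ge n_0$, and let $a_1\ge\cdots\ge a_r>0$ satisfy*

$$\sum_{i\le\min(r,\lceil n^{1/2}\rceil)}a_i\ge\rho_0\sum_{i\le r}a_i.$$

*For every estimator $\tilde\beta$ there are $\beta$ and a diagonal $\Sigma$, with $a_i\le\Sigma_{ii}\le3a_i$, such that $R(\tilde\beta)-R_*\ge cR_{\rm ols}$.*

Consider all $\beta$, and all $\Sigma$ with eigenvalues in $[1,3]$. By Theorems 1 and 4, some estimator has $R(\tilde\beta)\le R_*+o(R_{\rm ols})$ uniformly over this class if and only if $r/n^{1/2}\to\infty$. When $r=O(n)$, the same theorems settle the question for every class of the form $a_i\le\lambda_i\le3a_i$: the necessary and sufficient condition is $\rho\to0$.

## 3. Discussion

The threshold $n^{1/2}$ reflects the resolution of principal component analysis. With fewer important components, individual eigenvectors can be located, and knowing which of them carry signal is valuable. An envelope assumption supplies knowledge of this kind. With more components, neighbouring sample eigenvectors are nearly interchangeable, and everything useful in that knowledge can be learned from the data.

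The bound in Theorem 1 is additive, so it does not give $R(\hat\beta)/R_*\to1$ when $R_*$ is much smaller than $\rho^{1/4}R_{\rm ols}$. We do not claim that the exponent $1/4$ is sharp. For $r\gg n$ and unbounded condition numbers, we have not determined whether $N$ can be replaced by $n^{1/2}$. The proofs use normality, and they bound the risk of the envelope estimator from below without computing it. Gains from sparsity in the original coordinates lie outside the benchmark.

## Supplementary material

### A. Proofs

Write $F=Z-\theta$, $Z_*=(Z,z)$, $\ell=(\ell_1,\ldots,\ell_k)$ and $V=(v_1,\ldots,v_k)$. The signs of the $v_i$ are chosen independently at random. For a block $B$, let $\Sigma_B=P_B\Sigma P_B$ and $\tau_B=\operatorname{tr}(\Sigma_B)$, and let $\Pi_B$ project onto the column space of $P_BZ_*$.

*Proof of Proposition 1.* The risk of an equivariant estimator is constant over the rotations of $(\beta,\Sigma)$. The average risk $\bar R$ is minimized by the posterior mean

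$$\beta_*=\int O\beta\,L(O)\,dO\Big/\int L(O)\,dO,$$

where $L(O)$ is the likelihood of the centred data at $(O\beta,O\Sigma O^{\rm T})$. Invariance of $dO$ shows that $\beta_*$ is equivariant. It therefore has constant risk $R_*$, and a Bayes estimator with constant risk is minimax. □

We put $\theta_*=\beta_*S^{1/2}$, which is a function of $(Z_*,W)$. The proof of Theorem 1 uses three lemmas. The first shows that $\hat\theta_B$ is close to $\Pi_B\theta$. The second controls the part of $\theta_*$ outside the ranges of the $\Pi_B$. The third allows these bounds to be summed.

**Lemma A1.** *For every block, $E(\|\hat\theta_B-\Pi_B\theta\|_{\rm F}^2\mid W)\le C\|\Sigma_B\|$. Moreover, with $A_B=\theta^{\rm T}P_B\theta$, there is a random matrix $M_B$ such that*

$$M_B^{\rm T}M_B=\tau_BA_B(A_B+\tau_BI)^{-1},\qquad E(\|\hat\theta_B-P_B\theta-M_B\|_{\rm F}^2\mid W)\le C\|\Sigma_B\|.$$

*Here $\mathbb R^r$ is embedded in $\mathbb R^{r+p+1}$ by appending zeros.*

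*Proof.* Condition on $W$ and write $\tau=\tau_B$. The matrix $G=P_B(F,z)$ has $p+1$ independent $N(0,\Sigma_B)$ columns. Let $G_1$ be its projection onto the orthogonal complement of the columns of $P_B\theta$. Then

$$E\|G-G_1\|_{\rm F}^2\le p(p+1)\|\Sigma_B\|,$$

$$E\|G^{\rm T}G-\tau I\|_{\rm F}^2=(p+1)(p+2)\operatorname{tr}(\Sigma_B^2)\le C\tau\|\Sigma_B\|.$$

Replace all $p+1$ singular values of $G_1$ by $\tau^{1/2}$, using the extra coordinates if its rank is deficient. This gives $\tilde G=(\tilde F,\tilde z)$ with $\tilde G^{\rm T}\tilde G=\tau I$ and $\tilde G^{\rm T}P_B\theta=0$. The vector of singular values is 1-Lipschitz in the Frobenius norm, and $|s-\tau^{1/2}|\le|s^2-\tau|/\tau^{1/2}$. Hence $\Delta=\|G-\tilde G\|_{\rm F}$ satisfies $E\Delta^2\le C\|\Sigma_B\|$.

Let $\tilde Z=P_B\theta+\tilde F$, and let $\tilde\Pi$ project onto the columns of $(\tilde Z,\tilde z)$. Since $\tilde Z^{\rm T}\tilde Z=A_B+\tau I$ and $\tilde z$ is orthogonal to $\tilde Z$ and $P_B\theta$,

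$$\tilde\Pi P_B\theta=\tilde Z(A_B+\tau I)^{-1}A_B=\mathcal S_{\tau^{1/2}}(\tilde Z).$$

The function $(s-b^2/s)_+$ is 2-Lipschitz in each of $s$ and $b$. A Lipschitz function of a symmetric matrix has the same Lipschitz constant in the Frobenius norm. Applying this to the odd extension of the function and to symmetric dilations gives

$$\|\hat\theta_B-\tilde\Pi P_B\theta\|_{\rm F}\le(2+2p^{1/2})\Delta.\tag{A1}$$

The second assertion follows with $M_B=(\tilde\Pi-I)P_B\theta$.

All singular values of $(\tilde Z,\tilde z)$ are at least $\tau^{1/2}$, so $\|(I-\Pi_B)\tilde\Pi\|_{\rm F}\le\Delta/\tau^{1/2}$. The rank of $\Pi_B$ is at most that of $\tilde\Pi$, and therefore $\|\Pi_B-\tilde\Pi\|_{\rm F}^2\le2\Delta^2/\tau$. Finally, $\Pi_B\theta=P_BZ-\Pi_BP_BF$ and $\tilde\Pi P_B\theta=\tilde Z-\tilde\Pi\tilde F$. Thus

$$\|\Pi_B\theta-\tilde\Pi P_B\theta\|_{\rm F}\le2\Delta+\tau^{1/2}\|\Pi_B-\tilde\Pi\|_{\rm F}\le4\Delta.$$

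Together with (A1), this proves the first assertion. □

For a nonnull block, let $V_B$ have columns $v_i$ $(i\in B)$, and let $Q_B$ project onto the orthogonal complement in $\mathbb R^{|B|}$ of the columns of $V_B^{\rm T}Z_*$. Define

$$\xi_B=Q_BV_B^{\rm T}F,\qquad \mathcal I=(\ell,V^{\rm T}Z_*,Z_*^{\rm T}Z_*),\qquad T_B=E\{\|E(\xi_B\mid\mathcal I)\|_{\rm F}^2\mid\ell\}.$$

Jensen's inequality gives

$$T_B\le p\,E(\tau_B\mid\ell).\tag{A2}$$

Let $\omega_i=E(v_i^{\rm T}\Sigma^{-1}v_i\mid\ell)$. Write $\Delta_B\ell$ and $\Delta_B\omega$ for the differences between the largest and smallest values of $\ell_i$ and $\omega_i$ in $B$.

**Lemma A2.** *We have $\omega_1\le\cdots\le\omega_k$, and*

$$T_B\le C\{|B|\,\Delta_B\ell\,\Delta_B\omega\,E(\tau_B^2\mid\ell)\}^{1/2}.$$

The proof replaces a distribution by a local average at a small cost in entropy. In this respect it resembles the one-block estimate of Guo et al. (1988).

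*Proof.* Condition on $\ell$ throughout. If $\Sigma=I$, then $V$ is a uniform orthonormal $k$-frame independent of $\ell$. Taking the likelihood ratio with respect to that case shows that $V$ has density

$$\pi(V)\propto\exp\Big(-\frac12\sum_i\ell_iv_i^{\rm T}\Sigma^{-1}v_i\Big)$$

relative to the uniform distribution. The Kullback–Leibler divergence between this law and the law obtained by interchanging $v_i$ and $v_j$ is $(\ell_i-\ell_j)(\omega_j-\omega_i)/2$. It is nonnegative, which proves the first assertion.

Let $V^g$ be obtained by replacing $V_B$ by $V_Bg$, where $g$ is an independent uniform orthogonal matrix. Its density is $\bar\pi(V)=\int\pi(V^g)\,dg$. Write $\bar\ell$ and $\bar\omega$ for averages over $B$. Each diagonal element of $g^{\rm T}V_B^{\rm T}\Sigma^{-1}V_Bg$ averages to $|B|^{-1}\sum_{i\in B}v_i^{\rm T}\Sigma^{-1}v_i$. Jensen's inequality therefore yields

$$\begin{aligned}
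\kappa=E\log\frac{\pi(V)}{\bar\pi(V)}&\le E\int\log\frac{\pi(V)}{\pi(V^g)}\,dg\\
&=\frac12\sum_{i\in B}(\bar\ell-\ell_i)(\omega_i-\bar\omega)\le\frac12|B|\,\Delta_B\ell\,\Delta_B\omega.
\end{aligned}\tag{A3}$$

Let $\bar E$ denote expectation when $V$ is replaced by $V^g$ and the independent pair $(F,z)$ is unchanged. The replacement sends $(V_B^{\rm T}Z_*,\xi_B)$ to $(g^{\rm T}V_B^{\rm T}Z_*,g^{\rm T}\xi_B)$. Given $(V,F,z)$, the matrix $(I-2Q_B)g$ is also uniform. Using it in place of $g$ preserves the first component and changes the sign of the second. Under $\bar E$, the pairs $(\mathcal I,\xi_B)$ and $(\mathcal I,-\xi_B)$ thus have the same distribution.

For $a>0$, put $\xi=\xi_B1(\|\xi_B\|_{\rm F}\le a)$, $\mu=E(\xi\mid\mathcal I)$ and

$$\phi=a^{-2}\langle\mu,\xi\rangle-\|\mu\|_{\rm F}^2/(2a^2).$$

The symmetry and the inequality $\cosh t\le\exp(t^2/2)$ imply $\bar E\exp(\phi)\le1$. The entropy inequality $E\phi\le\kappa+\log\bar E\exp(\phi)$ then gives $E\|\mu\|_{\rm F}^2\le2a^2\kappa$. Consequently

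$$T_B\le4a^2\kappa+2a^{-2}E\|\xi_B\|_{\rm F}^4.$$

Normality gives $E\|\xi_B\|_{\rm F}^4\le E\|P_BF\|_{\rm F}^4\le3p^2E(\tau_B^2)$. Taking the infimum over $a$ and using (A3) completes the proof. □

**Lemma A3.** *Suppose that $\operatorname{tr}(\Sigma)=1$, and let $\Lambda$ be the smallest number such that $\Sigma\preceq\Lambda(W+I)/m$. Then $E\Lambda^4\le C$, and for $0<x\le1$,*

$$E\sum_{i:\,\ell_i\le x}v_i^{\rm T}\Sigma v_i\le Cx^{1/4}.$$

*Proof.* We use the following bound of Koltchinskii & Lounici (2017). If $\hat\Psi$ is the mean of the outer products of $m$ independent $N(0,\Psi)$ vectors and $t\ge1$, then with probability at least $1-e^{-t}$,

$$\|\hat\Psi-\Psi\|\le C\|\Psi\|(\eta^{1/2}+\eta),\qquad\eta=\{\operatorname{tr}(\Psi)/\|\Psi\|+t\}/m.$$

Apply it to the columns of $(\Sigma+KI/m)^{-1/2}U$, for which $\|\Psi\|\le1$ and $\operatorname{tr}(\Psi)\le m/K$. Take $K\ge2$ to be a large absolute constant and $t=m/K$. For $m\ge K$, with probability at least $1-e^{-m/K}$ we obtain

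$$\Sigma-W/m\preceq(\Sigma+KI/m)/2,$$

and hence $\Lambda\le K$. Since $\Lambda\le m$ always, $E\Lambda^4\le C$.

Let $J$ be the number of $\ell_i$ not exceeding $x$, and let $\bar q=\operatorname{tr}\{\Sigma(W+xI)^{-1}\}$. The sum in the lemma is at most

$$\min(2\Lambda J/m,\,2x\bar q)\le2x^{1/4}\Lambda^{3/4}(J\bar q^{1/3}/m)^{3/4}.\tag{A4}$$

For the $j$th column $U_j$ of $U$, put $q_j=U_j^{\rm T}(W-U_jU_j^{\rm T}+xI)^{-1}U_j$. The Sherman–Morrison formula gives

$$J\le2x\operatorname{tr}\{(U^{\rm T}U+xI)^{-1}\}=2\sum_{j=1}^m(1+q_j)^{-1}\le2\sum_{j=1}^mq_j^{-1/3}.$$

Given the other columns, $q_j$ has mean $\bar q_j\ge\bar q$, and $q_j/\bar q_j$ is a convex combination of $\chi_1^2$ variables. By convexity, $E(q_j/\bar q_j)^{-1/3}\le E(\chi_1^2)^{-1/3}<\infty$. Hence $E(J\bar q^{1/3}/m)\le C$, and Hölder's inequality applied to (A4) finishes the proof. □

*Proof of Theorem 1.* By rescaling the responses we may assume that $\operatorname{tr}(\Sigma)=1$. Then $\|S^{-1}\|\le R_{\rm ols}$.

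*Step 1: reduction to the lemmas.* In this step let the parameter be uniformly rotated, so that $\theta_*$ is the conditional mean of $\theta$ given the data. Since $\hat\beta$ is equivariant,

$$0\le R(\hat\beta)-R_*=E\|(\hat\theta-\theta_*)S^{-1/2}\|_{\rm F}^2\le R_{\rm ols}\,E\|\hat\theta-\theta_*\|_{\rm F}^2.$$

The columns of $\hat\theta_B$ lie in the range of $\Pi_B$, so

$$\|\hat\theta-\theta_*\|_{\rm F}^2=\sum_B\|\hat\theta_B-\Pi_B\theta_*\|_{\rm F}^2+\sum_B\|(P_B-\Pi_B)\theta_*\|_{\rm F}^2.$$

By Jensen's inequality and Lemma A1, the first sum has expectation at most $CE\sum_B\|\Sigma_B\|$.

For the null block, the reflection $I-2(P_B-\Pi_B)$ fixes $Z_*$ and $W$. By equivariance it fixes $\theta_*$, so this block contributes zero to the second sum.

For any other block, $Q_BV_B^{\rm T}Z=0$. Hence $V_B^{\rm T}(P_B-\Pi_B)\theta_*=Q_BV_B^{\rm T}\theta_*$ is the conditional mean of $-\xi_B$ given $(Z_*,\ell,V)$. This matrix is unchanged when $Z_*$ and $V$ are rotated together. It is therefore a function of $\ell$ and the Gram matrix of $(V,Z_*)$, that is, of $\mathcal I$, and it equals $-E(\xi_B\mid\mathcal I)$.

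The laws of $(\xi_B,\mathcal I)$ and $\|\Sigma_B\|$ do not depend on the rotation of the parameter. We may now fix the parameter again, and it remains to prove

$$E\sum_B\|\Sigma_B\|\le C\rho^{1/4},\qquad E\sum_{B\ {\rm nonnull}}T_B\le C\rho^{1/4}.\tag{A5}$$

*Step 2: early blocks.* The null block has $\|\Sigma_B\|\le\lambda_1\le\rho$. Put $N_1=N\rho^{-3/4}$. Call a nonnull block early if its first index is at most $N_1$, and late otherwise. The early blocks contain at most $2N_1$ indices. Ky Fan's maximum principle gives

$$\sum_{B\ {\rm early}}\tau_B\le\sum_{i\le2N_1}\lambda_i\le(2N_1/N)\rho=2\rho^{1/4}.$$

With (A2), this bounds their contribution to both sums in (A5).

Late blocks exist only if $N_1<m$, which we assume from now on. In that case $N^2\ge n+r$ and $(N/m)^{1/3}\le\rho^{1/4}$.

*Step 3: the first sum over late blocks.* Let $D=1+\operatorname{tr}(W)/m$. It is a function of $\ell$, satisfies $ED^8\le C$, and $\ell_i\le mD/i$. A block starting at $i$ has

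$$\|\Sigma_B\|\le\Lambda(\ell_i+1)/m\le2\Lambda D/i.\tag{A6}$$

For $t\ge N$, at most $2t^{2/3}N^{1/3}$ blocks start in $(t,2t]$. Summing over $t=2^sN_1$ $(s=0,1,\ldots)$ gives

$$\sum_{B\ {\rm late}}\|\Sigma_B\|\le C\Lambda D(N/N_1)^{1/3}=C\Lambda D\rho^{1/4}.$$

This proves the first inequality in (A5).

*Step 4: the second sum over late blocks.* Let $x=(N/m)^{4/3}$. By (A2) and Lemma A3, the blocks whose largest eigenvalue is at most $x$ contribute at most $Cx^{1/4}\le C\rho^{1/4}$ in expectation.

For the other blocks define

$$\Lambda_2=\{E(\Lambda^2\mid\ell)\}^{1/2},\qquad H=E(\|\Sigma^{-1/2}U\|^2\mid\ell).$$

The matrix $\Sigma^{-1/2}U$ is standard Gaussian, so $EH\le C(m+r)\le CN^2$. Since $\ell_iv_iv_i^{\rm T}\preceq W$, we have $\omega_i\le H/\ell_i$.

For $s\ge0$ put

$$y_s=mD/(2^sN_1),\qquad j_s=\min(2^sN_1,m).$$

Assign a late block to level $s$ if its largest eigenvalue lies in $(y_s/2,y_s]$. Every late block receives a level, because $\ell_i\le y_0$ for $i>N_1$. A block at level $s$ starts at an index not exceeding $2j_s$. Using the first inequality in (A6), we obtain

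$$|B|\le C(j_s/N)^{1/3},\qquad\tau_B\le2|B|\Lambda D/j_s.\tag{A7}$$

With at most one exception, the blocks at level $s$ have all their eigenvalues in $(y_s/2,y_s]$. Over these blocks $\sum\Delta_B\ell\le y_s/2$. The monotonicity of the $\omega_i$ gives $\sum\Delta_B\omega\le2H/y_s$. By the Cauchy–Schwarz inequality,

$$\sum(\Delta_B\ell\,\Delta_B\omega)^{1/2}\le H^{1/2}.$$

Apply Lemma A2 to these blocks and (A2) to the exceptional one. By (A7),

$$\sum_{B\ {\rm at\ level}\ s}T_B\le C\Lambda_2D\,\frac{1+H^{1/2}}{N}\Big(\frac N{j_s}\Big)^{1/2}.\tag{A8}$$

Only levels with $y_s>x$ remain to be counted. Over those with $2^sN_1\le m$, the last factor in (A8) sums to at most $C(N/N_1)^{1/2}\le C\rho^{1/4}$. The others have $x<y_s<D$, so their number is at most

$$1+\log_2(D/x)\le CD(m/N)^{1/6}.$$

Over these levels the same factor sums to at most $CD(N/m)^{1/3}\le CD\rho^{1/4}$. The total is therefore at most $C\rho^{1/4}\Lambda_2D^2(1+H^{1/2})/N$. Finally,

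$$E\{\Lambda_2D^2(1+H^{1/2})\}\le(E\Lambda^4)^{1/4}(ED^8)^{1/4}(2+2EH)^{1/2}\le CN.$$

This establishes (A5). □

*Proof of Corollary 1.* By Proposition 1, the minimax risk over $\Theta$ is at least $\sup_\Theta R_*$. The second statement follows from $\rho\le(\lambda_1/\lambda_r)N/r$. □

*Proof of Theorem 2.* The matrices in Lemma A1 satisfy

$$\|M_BS^{-1/2}\|_{\rm F}^2=\operatorname{tr}\{\mathcal B_B(\mathcal B_B+\mathcal V_B)^{-1}\mathcal V_B\}\le\operatorname{tr}(\mathcal V_B).$$

Hence $R_\circ=E\sum_B\|M_BS^{-1/2}\|_{\rm F}^2\le R_{\rm ols}$. Also $R(\hat\beta)=E\sum_B\|(\hat\theta_B-P_B\theta)S^{-1/2}\|_{\rm F}^2$. The triangle inequality, Lemma A1 and (A5) give

$$|R(\hat\beta)^{1/2}-R_\circ^{1/2}|\le C\rho^{1/8}R_{\rm ols}^{1/2}.$$

The result follows from Theorem 1 and $\rho\le1$. □

*Proof of Theorem 3.* Let $M=\hat\beta_{\rm ols}-2\tilde\beta$. Since $I-2\tilde P$ is orthogonal, $E\|M\|_{\rm F}^2=\|\beta\|_{\rm F}^2+R_{\rm ols}$. Since $\langle\tilde\beta,\hat\beta_{\rm ols}\rangle=\|\tilde\beta\|_{\rm F}^2$,

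$$\langle\tilde\beta-\beta,M\rangle=-\|\tilde\beta-\beta\|_{\rm F}^2-\langle\beta,\hat\beta_{\rm ols}-\beta\rangle.$$

The last term has mean zero. For every constant $a$, it follows that

$$R_*\le\bar R(\tilde\beta+aM)=(1-2a)\bar R(\tilde\beta)+a^2(\|\beta\|_{\rm F}^2+R_{\rm ols}).$$

Minimize over $a$ and apply Theorem 1. □

*Proof of Corollary 2.* Here constants may depend on $A$. We first show that $R_*\ge c$.

Let $w_0$ be a leading left singular vector of $\beta$. For large $r$ there are unit vectors $w_1,\ldots,w_J$ orthogonal to $w_0$, at mutual distance at least $1/2$, with $\log J\ge cr$. Let $O_j$ rotate $w_0$ towards $w_j$ through an angle $\phi\in(0,1)$, fixing the orthogonal complement of their plane. Then $\|O_j-I\|_{\rm F}\le2\phi$, and

$$\|O_j\beta-O_l\beta\|_{\rm F}\ge\|\beta\|\sin(\phi)/2\qquad(j\ne l).$$

The Kullback–Leibler divergence between the laws of the data at $(O_j\beta,O_j\Sigma O_j^{\rm T})$ and $(\beta,\Sigma)$ is at most

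$$Cn(\|O_j\beta-\beta\|_{\rm F}^2+\|O_j\Sigma O_j^{\rm T}-\Sigma\|_{\rm F}^2)\le Cn\phi^2.$$

Choose a constant $\phi$ that makes this at most $(\log J)/4$. By Fano's inequality, every estimator has risk at least $c$ at one of these points. Proposition 1 gives $R_*\ge c$.

Now $\bar R(\tilde\beta)\ge c$, $\|\beta\|_{\rm F}^2+R_{\rm ols}\le C$ and $\rho\le Cn^{-1/2}$. Divide the inequality in Theorem 3 by $\bar R(\tilde\beta)$ to obtain the result. □

*Proof of Theorem 4.* Constants $C$ may depend on $\rho_0$. Let $\epsilon\in(0,1)$ be a constant to be chosen, and take $n$ large in terms of $\epsilon$, $\rho_0$ and $p$. Rescale so that $\sum_ia_i=1$.

*Step 1: a prior.* Let $d_0$ be the number of $i\le\lceil n^{1/2}\rceil$ with $a_i\ge\rho_0/(4n^{1/2})$. These $a_i$ sum to at least $\rho_0/2$. With $d=\min(d_0,\lceil\epsilon^2n^{1/2}\rceil)$ we have

$$s=\sum_{i\le d}a_i\ge\epsilon^2\rho_0/4,\qquad a_d\ge\rho_0/(4n^{1/2}).\tag{A9}$$

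For $i\le d$, let $t_i$ be uniform on $[2,3]$ and let $\gamma_i$ be Bernoulli with mean $1/2$. For $i>d$, set $t_i=1$ and $\gamma_i=0$. Let $w\sim N(0,I_r)$, with all these variables independent. Define

$$\Sigma=\operatorname{diag}(a_it_i),\qquad J=\operatorname{diag}(\gamma_i),\qquad\theta=J\Sigma^{1/2}wx^{\rm T},$$

where $x$ is a unit eigenvector of $S$ for its smallest eigenvalue.

Let $\gamma$ be Bernoulli with mean $1/2$, let $g_1,g_2$ be independent standard normal variables independent of $\gamma$, and put $y=\gamma g_1+g_2$. Then

$$v=E\operatorname{var}(\gamma g_1\mid y)>E\operatorname{var}(\gamma g_1\mid y,\gamma)=1/4.$$

The inequality is strict because $E(\gamma g_1\mid y,\gamma)=\gamma y/2$ is not a function of $y$. Even if $\Sigma$ is revealed, every estimator has average risk at least

$$(5/2)\,sv\,\|S^{-1}\|.\tag{A10}$$

*Step 2: locating the eigenvectors.* Put $h=1/(\epsilon n^{1/2})\le1/2$ and $I_i=[a_i(t_i-h),a_i(t_i+h)]$ for $i\le d$. Let $\mu_i$ be the spectral measure of $W/m$ at the $i$th coordinate vector $e_i$. We claim that

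$$E\mu_i(I_i^{\rm c})\le C\epsilon^{1/2}\qquad(i\le d).\tag{A11}$$

We use fractional moments, as in Aizenman & Molchanov (1993). If $f(\zeta)=\int(t-\zeta)^{-1}d\nu(t)$ for a finite positive measure $\nu$, then

$$\int_2^3|f(t+{\rm i}h)|^{1/2}dt\le C\nu(\mathbb R)^{1/2}.\tag{A12}$$

Indeed, $\operatorname{Re}\{(-{\rm i}f)^{1/2}\}$ is a nonnegative harmonic function on the upper half-plane, lying between $(|f|/2)^{1/2}$ and $|f|^{1/2}$. Its Poisson integral over the line at height $h$ is at most its value at $5/2+{\rm i}(h+1)$, which is at most $\nu(\mathbb R)^{1/2}$.

Let $G_i=a_ie_i^{\rm T}\{W/m-a_i(t_i+{\rm i}h)I\}^{-1}e_i$. Write the $i$th row of $U$ as $(a_it_i)^{1/2}g^{\rm T}$, where $g\sim N(0,I_m)$, and let $U_{-i}$ contain the other rows. The Schur complement formula gives

$$G_i^{-1}=-{\rm i}h+\eta_i,\qquad\eta_i=t_i\{\|g\|^2/m-1-f(t_i+{\rm i}h)\}.$$

Here $f$ corresponds to a measure $\nu$ that is independent of $t_i$ and has mass $\|U_{-i}g\|^2/(m^2a_i)$. By (A9), the expected mass is at most $3/(ma_i)\le Cn^{-1/2}$. Thus (A12) yields $E|\eta_i|^{1/2}\le Cn^{-1/4}$.

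Since $|hG_i|\le1$, we have $|hG_i-{\rm i}|\le|\eta_i|/h$. On the other hand,

$$1-h\operatorname{Im}G_i=\int\frac{(t-a_it_i)^2}{(t-a_it_i)^2+a_i^2h^2}\,d\mu_i(t)\ge\mu_i(I_i^{\rm c})/2.$$

Hence $\mu_i(I_i^{\rm c})\le\min(1,2|\eta_i|/h)\le(2|\eta_i|/h)^{1/2}$, which proves (A11).

*Step 3: an equivariant competitor.* Let $P$ be the spectral projection of $W/m$ for the union of the intervals $I_i$ with $\gamma_i=1$. For fixed $(t_i,\gamma_i)_{i\le d}$, the estimator $PZxx^{\rm T}S^{-1/2}/2$ is equivariant, so its risk is at least $R_*$.

Two given intervals meet with probability at most $4h$. Thus $I_i$ meets another interval with probability at most $4h(d-1)\le4\epsilon$. If it does not, then $\|(P-J)e_i\|^2\le\mu_i(I_i^{\rm c})$. By (A11),

$$\sum_{i\le d}a_iE\|(P-J)e_i\|^2\le C\epsilon^{1/2}s.$$

For $i>d$, every interval is at distance at least $a_d/2$ from $a_i$, and $E\|(W/m-a_iI)e_i\|^2\le4a_i/m$. Hence, for large $n$,

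$$\sum_{i>d}a_iE\|Pe_i\|^2\le\frac{16}{ma_d^2}\sum_{i>d}a_i^2\le\frac{16}{ma_d}\le\epsilon^{1/2}s.$$

Given $\Sigma$ and $J$, the vector $Zx$ has mean zero, is independent of $W$, and has covariance at most $2\Sigma$. It follows that $E\|(P-J)Zx\|^2\le C\epsilon^{1/2}s$. A direct calculation gives $E\|JZx/2-\theta x\|^2=5s/8$. The competitor therefore has average risk at most

$$(5/8+C\epsilon^{1/4})\,s\,\|S^{-1}\|.$$

Choose $\epsilon$ so that $C\epsilon^{1/4}\le(5/4)(v-1/4)$, and compare with (A10). At some point in the support of the prior,

$$R(\tilde\beta)-R_*\ge(5/4)(v-1/4)\,s\,\|S^{-1}\|.$$

The theorem follows from (A9) and $R_{\rm ols}\le3p\|S^{-1}\|$. □

## References

Aizenman, M. & Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Commun. Math. Phys.* **157**, 245–78.

Beran, R. (1996). Stein estimation in high dimensions: a retrospective. In *Research Developments in Probability and Statistics*, Ed. E. Brunner & M. Denker, pp. 91–110. Utrecht: VSP.

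Bodnar, T., Okhrin, O. & Parolya, N. (2019). Optimal shrinkage estimator for high-dimensional mean vector. *J. Mult. Anal.* **170**, 63–79.

Cavalier, L. & Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Meth. Statist.* **10**, 247–82.

Chételat, D. & Wells, M. T. (2012). Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$. *Ann. Statist.* **40**, 3137–60.

Cook, R. D., Li, B. & Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression (with Discussion). *Statist. Sinica* **20**, 927–1010.

Eck, D. J. & Cook, R. D. (2017). Weighted envelope estimation to handle variability in model selection. *Biometrika* **104**, 743–9.

Efron, B. & Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* **59**, 335–47.

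Guo, M. Z., Papanicolaou, G. C. & Varadhan, S. R. S. (1988). Nonlinear diffusion limit for a system with nearest neighbor interactions. *Commun. Math. Phys.* **118**, 31–59.

Kim, S., Lee, K. & Park, Y. (2026). Laplace variational inference for Bayesian envelope models. arXiv:2603.00927.

Koltchinskii, V. & Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* **23**, 110–33.

Kwon, O.-R. & Zou, H. (2023). Enhanced response envelope via envelope regularization. arXiv:2301.04625.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* **44**, 928–53.

Ledoit, O. & Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Prob. Theory Rel. Fields* **151**, 233–64.

Matsuda, T. (2024). Adapting to general quadratic loss via singular value shrinkage. *IEEE Trans. Info. Theory* **70**, 3640–57.

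Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. In *Proc. 3rd Berkeley Symp. Math. Statist. Prob.*, vol. 1, pp. 197–206. Berkeley: University of California Press.

Su, Z., Zhu, G., Chen, X. & Yang, Y. (2016). Sparse envelope model: efficient estimation and response variable selection in multivariate linear regression. *Biometrika* **103**, 579–93.

Zhang, X., Deng, K. & Mai, Q. (2023). Envelopes and principal component regression. *Electron. J. Statist.* **17**, 2447–84.
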